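\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{The Length of History in Low-Rank Event Detection\\ and a Sharp Threshold for the Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank event detector fits an $r$-dimensional subspace to past days of $n$ readings each, and raises an alarm when a new day is far from the subspace in the supremum norm. We ask how many past days it needs for a false-alarm rate of $\epsilon$, when normal days lie within $\Delta$ of an unknown subspace and the alarm is set at $K\Delta$. The answer changes abruptly at $K=3-2/(r+1)$. Below this value, every training method needs a history that grows linearly with $n$. Above it, a history independent of $n$ suffices, although it has to be exponential in $r$ for fixed $K$. For $K=1+\gamma$ with $\gamma$ polynomially small in $r$, and for a test that subsamples $s$ coordinates, we determine the minimax length of history up to absolute constants. It is $\frac{sr}{\epsilon}\min\{\log\frac1\gamma,\ r\log\frac sr+\log\frac1\epsilon\}$, whatever the value of $n$.
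\end{abstract}

\section{Introduction}

A city's sensor network produces a great many readings per day, but only a few hundred days per year. Mare\v{c}ek, Maroulis, Kalogeraki, and Gunopulos \cite{source} monitor such a network by treating each day as one vector. They fit a low-rank subspace to past days, allowing an error of $\Delta$ in each entry. They then check, on a random subset of coordinates, whether a new day lies within $\Delta$ of the subspace. In their data from Dublin, the rank is $10$, a day has $299{,}430$ coordinates, and there are $304$ days.

Their analysis takes the subspace as given and shows that a day close to it is never flagged. The subspace is estimated, though, so a normal day can still be flagged. Three features make this error hard to control. (1) A single badly fitted coordinate can cause an alarm. (2) The history contains only normal days. (3) The obvious remedy, a wider tolerance, hides small events. One would therefore like to know how much history is needed for a given widening, and in particular whether it can be shorter than the dimension.

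We obtain the following:
\begin{itemize}
\item the exact factor, $3-2/(r+1)$, by which the tolerance has to be widened for the length of history to become independent of the dimension, together with a training method that works at every larger factor;
\item a proof that such a dimension-free history is exponential in the rank, for any fixed factor;
\item matching upper and lower bounds when the tolerance is widened very little or not at all. These show that the subsample size of the test takes the place of the dimension in training.
\end{itemize}
All lower bounds hold for every training method, regardless of its running time.

\section{An Approach}

\subsection{A Model}
We choose units so that $\Delta=1$. A \emph{day} is a vector in $\R^n$, and we call its coordinates \emph{sensors}. A distribution $\cD$ of days is \emph{admissible} if there is a subspace $V^*$ of dimension at most $r$ such that $\min_{v\in V^*}\|x-v\|_\infty\le1$ almost surely. This is the interval-uncertainty model behind the factorisation in \cite{source}. It includes uniformly distributed noise, so our upper bounds cover that case. Our lower bounds use other bounded noise.

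A \emph{learner} is a possibly randomised rule that maps $m$ independent days from $\cD$ to a subspace $\hat V$ of dimension at most $r$.

\subsection{False Alarms}
Fix a tolerance $K\ge1$. A subspace $V$ \emph{accepts} $x$ on $S\subseteq\{1,\dots,n\}$ if
\[
\min_{v\in V}\max_{i\in S}|x_i-v_i|\le K .
\]
When $S$ is not mentioned, it consists of all sensors. The \emph{false-alarm rate} $\FA_s(V)$ is the probability that $V$ rejects a fresh $x\sim\cD$ on an independent, uniformly random set of $s$ sensors. Clearly, $\FA_s\le\FA_n$.

\begin{dfn}
The \emph{length of history} $m^*=m^*(n,r,s,K,\epsilon)$ is the least $m$ for which some learner achieves $\FA_s(\hat V)\le\epsilon$ with probability at least $2/3$, for every admissible $\cD$.
\end{dfn}

The rank and the tolerance are held fixed because they determine the cost of the test and the events it can detect.

\section{The Algorithms}
\label{sec:alg}

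We use two learners. Our concern is the amount of data, and we make no claim that either runs in polynomial time; cf.\ \cite{GS}.

\subsection{Consistent Fitting}
A \emph{consistent fit} is any subspace of dimension at most $r$ within distance $1$ of every training day $x_1,\dots,x_m$. One exists, namely $V^*$. Finding one amounts to solving the interval-constrained factorisation of \cite{source} with no constraint violated.

\subsection{Recentring}
The second learner keeps the coefficients of a consistent fit, rounds them, and refits each sensor at the centre of its feasible set. It has a parameter $0<\xi\le1/8$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Take a consistent fit and points $v_t$ in it with $\|x_t-v_t\|_\infty\le1$. Let $k\le r$ be the dimension of their span. If $k=0$, return $\{0\}$.
\item Among the $v_t$, choose a basis of maximal volume. Let $A\in\R^{n\times k}$ have these vectors as columns, and let $X$ have the corresponding days as columns. Write $v_t=Ac_t$. By Cramer's rule, $\|c_t\|_\infty\le1$.
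\item Let $\|\cdot\|_Q$ be the norm with unit ball $Q=\mathrm{conv}\{\pm c_t\}$. Let $\cN$ index a maximal $\xi$-separated subset of $\{c_t\}$ in this norm.
\item For $t\in\cN$, let $W_t=\{c:\|c\|_1\le r,\ \|x_t-Xc\|_\infty\le r+1\}$. By a fixed rule, take a maximal $\xi$-separated subset of $W_t$ in the norm $\|c\|_1+\|Xc\|_\infty$. Let $\tilde c_t$ be its point nearest to $c_t$.
\item Put $\|a\|_\sim=\max_{t\in\cN}|a\cdot\tilde c_t|$. For each sensor $i$, let
\[
P_i=\{a\in\R^k:|a\cdot\tilde c_t-x_{t,i}|\le1+\xi\text{ for all }t\in\cN\}.
\]
By a fixed rule, choose $\hat a_i$ minimising $\max_{a\in P_i}\|a-\hat a_i\|_\sim$.
\item Return the column space of the matrix with rows $\hat a_i$.
\end{enumerate}

\section{An Analysis}

Throughout, $C$ is a sufficiently large absolute constant, and
\[
K_r=3-\frac{2}{r+1}.
\]
Informally, the first result says that a short history is possible if the tolerance exceeds $K_r$, and impossible if it falls below $K_r$. For rank $10$, the critical tolerance is $\frac{31}{11}\Delta$.

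\begin{thm}\label{thm:threshold}
Let $r\ge1$ and $s=n$.
\begin{enumerate}
\item[(i)] If $1\le K<K_r$, $n\ge Cr$, and $\epsilon\le(3-K)/40$, then
\[
m^*\ge\frac{(3-K)^2\,nr}{C\epsilon}.
\]
\item[(ii)] If $K>K_r$ and $\xi=\min\{1,K-K_r\}/8$, then Algorithm 1 gives, for every $n$,
\[
m^*\le\Big(\frac C\xi\Big)^{r+1}\frac1\epsilon\log\frac2\epsilon .
\]
\item[(iii)] If $K\ge1$, $r\ge CK^2$, $n\ge Cr$, and $\epsilon\le1/20$, then
\[
m^*\ge\frac{\min\{n,\ e^{r/(16K^2)}\}}{C\epsilon}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:threshold}. The value of $K_r$ has a geometric explanation. Once the coefficients of the days are fixed, the feasible rows for a sensor form a set of diameter at most $2$ in an $r$-dimensional norm. Such a set has radius at most $2r/(r+1)$, with equality for a suitable simplex. The noise adds $1$.

Next, consider a tolerance close to the noise level, with the convention $\log(1/0)=\infty$.

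\begin{thm}\label{thm:rate}
Let $r\ge6$ and $\epsilon\le1/C$, and suppose that either $s=n\ge Cr$ or $n\ge s\ge Cr\log^2r$. For $K=1+\gamma$ with $0\le\gamma\le r^{-C}$,
\[
m^*=\Theta\left(\frac{sr}{\epsilon}\,\min\Big\{\log\frac1\gamma,\ \ r\log\frac sr+\log\frac1\epsilon\Big\}\right),
\]
with absolute implied constants. Every consistent fit attains the upper bound. Moreover, for all $r,s\ge1$ and $0<\gamma\le1$, every consistent fit needs only $O(sr\log(2r/\gamma)/\epsilon)$ days.
\end{thm}

For the detector of \cite{source}, which has $K=1$, the length of history is thus of order $\frac{sr}{\epsilon}(r\log\frac sr+\log\frac1\epsilon)$. This is quadratic in the rank, although one test involves only $sr$ parameters. For fixed $K>1$ below the threshold and $s=n$, the two theorems place $m^*$ between constant multiples of $nr/\epsilon$ and $nr\log(2r)/\epsilon$.

The proof is in Appendix~\ref{app:rate}. The lower bound stores about $r\log(s/r)$ bits in each parameter, and uses days as linear programs that read single bits. The difficulty is that a learner loses nothing by accepting too much: it may relax the programs so that both values of every bit are accepted. We prevent this with further normal days, which reveal nothing about the bits but force the learner's subspace to evaluate the programs correctly.

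\section{Related work}

The detector and the model come from \cite{source}, which bounds the number of sampled coordinates for a given subspace and suggests choosing the tolerance by cross-validation. We know of no earlier bounds on its length of history. Maximising the probability of a set from a fixed class, given positive examples only, is studied abstractly in \cite{EMX}.

The closest results to Theorem~\ref{thm:threshold} concern subset selection. The maximal-volume principle \cite{GT,CGKLPW} approximates all days by the span of $r$ of them, at tolerance $r+1$. Together with sample compression \cite{LW}, this gives a dimension-free history at $K=r+1$. Woodruff and Yasuda \cite{WY} obtain distortion of order $\sqrt r$ by selecting more than $r$ columns. We keep the rank at $r$ and reach the optimal factor, which is below $3$. The radius bound that we use is Bohnenblust's \cite{Boh}. Part (iii) adapts the nearly orthogonal vectors familiar from lower bounds for misspecified linear models \cite{LSW,WY}.

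Counting sign patterns of polynomials is a standard route to upper bounds \cite{Warren,GJ}. Sakaue and Oki \cite{SO} apply it to learned projections of linear programs, and our upper bound for $K=1$ follows the same route. Lower bounds by bit extraction originate with neural networks \cite{BHLM} and have been carried over to parameter tuning \cite{LNN}; see also \cite{poly} for the VC dimension of polytopes with few vertices. These works concern shattering. In our setting, shattering does not give a lower bound for all learners, because some hypothesis accepts the whole of any shattered set. Our decoder draws on the sawtooth representation of $t^2$ \cite{Yar,BHH} and on the observation that one concave quadratic can enforce many discrete choices \cite{PV}. Coupon collecting is a known source of factors $\log(1/\epsilon)$ in proper learning \cite{BHMZ}.

\section{Conclusions}

Under interval uncertainty, there are two ways to train a low-rank detector on a history that does not grow with the dimension. One is to widen the tolerance beyond $(3-2/(r+1))\Delta$. The other is to subsample the test, in which case the subsample size sets the length of history. Three questions remain open: the behaviour at $K=K_r$ itself, the factor $\log r$ between our bounds for fixed $1<K<K_r$, and what can be achieved in polynomial time.

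\appendices

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

Steps 1 and 2 prove (ii). Step 3 gives a general lower bound, which Step 4 applies to (i) and (iii). We write $\ee_i$ for the unit vectors.

\medskip\noindent\emph{Step 1. The output of Algorithm 1 accepts the training days.}
The entries of $A-X$ lie in $[-1,1]$, so $\|(A-X)c\|_\infty\le\|c\|_1$. Hence $c_t\in W_t$, and $\|A(c_t-\tilde c_t)\|_\infty\le\xi$ for $t\in\cN$. The $i$-th row $a_i$ of $A$ therefore belongs to $P_i$.

The unit vectors occur among the $c_t$, so $\|\cdot\|_Q\le\|\cdot\|_1$. Thus every $c_t$ is within $2\xi$ of some $\tilde c_{t'}$ in $\|\cdot\|_Q$. The dual norm $\|a\|_*=\max_{t\le m}|a\cdot c_t|$ consequently satisfies
\[
(1-2\xi)\|a\|_*\le\|a\|_\sim .
\]
In particular, $\|\cdot\|_\sim$ is a norm. In it, $P_i$ has diameter at most $2(1+\xi)$, so any $k+1$ points of $P_i$ lie within $\frac{2k}{k+1}(1+\xi)$ of their centroid. By Helly's theorem, one point lies within that distance of all of $P_i$. For all $i$ and $t\le m$, we obtain
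\[
|x_{t,i}-\hat a_i\cdot c_t|\le1+\|a_i-\hat a_i\|_*\le1+\frac{2r}{r+1}\cdot\frac{1+\xi}{1-2\xi}\le K_r+8\xi\le K .
\]

\medskip\noindent\emph{Step 2. The output has a short description.}
The usual volume bound gives $|\cN|\le(3/\xi)^r$. The set $W_t$ has diameter at most $4r+2$ in the norm used for it, so there are at most $(13r/\xi)^r$ candidates for $\tilde c_t$, determined by $X$ and $x_t$. The output is therefore a fixed function of a list of at most $k_0=r+(3/\xi)^r$ training days and of one of $M_0$ messages, where $\log M_0=O((3/\xi)^rr\log(13r/\xi))$.

For a fixed list of indices and a fixed message, the other training days are independent of the resulting subspace. By Step 1 and a union bound,
\[
\Pr[\FA_n>\epsilon]\le M_0(m+1)^{k_0}(1-\epsilon)^{m-k_0}.
\]
This is at most $1/3$ for some $m=O((k_0\log(k_0/\epsilon)+\log M_0)/\epsilon)$, which proves (ii).

\medskip\noindent\emph{Step 3. Fixing the coefficients of a day.}
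The \emph{anchors} of vectors $w_1,\dots,w_r$ are the days $\sum_k\sigma_kw_k$, $\sigma\in\{\pm1\}^r$.

\begin{lem}\label{lem:anchor}
A subspace that accepts more than half of the anchors contains a vector within $K$ of each $w_k$.
\end{lem}
\begin{proof}
Two accepted anchors differ only in $\sigma_k$. Take half the difference of their approximants.
\end{proof}

\begin{lem}\label{lem:cells}
Consider $Y$ cells, each with a label $J_y$ from a set of size $q$, where $Y\ge200q$. Suppose that each labelling determines a matrix $A\in\R^{(n-r)\times r}$, and that there are fixed vectors $c^{y,J}$, $z^{y,J}$ and a number $K'>K$ such that:
\begin{enumerate}
\item[(a)] $\|z^{y,J_y}-Ac^{y,J_y}\|_\infty\le1$ for every labelling and every cell $y$;
\item[(b)] for every matrix $\hat A$ and every cell $y$, some label $J$ has $\|z^{y,J}-\hat Ac^{y,J}\|_\infty\ge K'$.
\end{enumerate}
Then $m^*\ge Y/(100q\epsilon)$ for $s=n$ and $\epsilon\le1/(10q)$.
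\end{lem}
\begin{proof}
Choose the labels independently and uniformly. Fix $\omega>0$ such that $\omega\|A\sigma\|_\infty\le1$ for all labellings and all sign vectors $\sigma$. For a large $\Omega$, let $V^*=\{(\Omega c,Ac):c\in\R^r\}$. Put $\rho=5q\epsilon\le1/2$. With probability $1-\rho$, a day is a uniform anchor of the vectors $(\Omega\omega\ee_k,0)$. Otherwise, it is $(\Omega c^{y,J_y},z^{y,J_y})$ for a uniform cell $y$. This distribution is admissible. We also tell the learner the cell and the label of each day of the second kind.

If $\hat V$ accepts at most half of the anchors, then $\FA_n\ge1/4>\epsilon$. Otherwise, Lemma~\ref{lem:anchor} shows that, for $\Omega$ large enough, $\hat V=\{(\Omega c,\hat Ac)\}$, where the entries of $\hat A$ are at most $2K/\omega$ in absolute value. If $\hat V$ accepts $(\Omega c,z)$, it uses coefficients within $K/\Omega$ of $c$, and so
\[
\|z-\hat Ac\|_\infty\le K+2rK^2/(\omega\Omega)<K'
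\]
for large $\Omega$. By (b), each cell has a label $\hat J_y$ whose day is rejected. In the first case, define $\hat J_y$ arbitrarily.

Suppose $m\le Y/(20\rho)$. With probability at least $0.9$, at least $Y/2$ cells do not occur in the history. Given the history, their labels are independent and uniform. By Chebyshev's inequality, with conditional probability at least $0.96$, at least $Y/(4q)$ of them have $J_y=\hat J_y$. Either the anchors or these cells, of mass at least $\rho/(4q)>\epsilon$, then make the learner fail.
\end{proof}

\medskip\noindent\emph{Step 4. The two applications.}
For (i), let $k=\lfloor2/(3-K)\rfloor$. Then $1\le k\le r$ and $K<K_k$. Take $\lfloor r/k\rfloor$ disjoint blocks of $k$ coordinates in $\R^r$. Let $u_{j,1},\dots,u_{j,k}$ be the unit vectors of block $j$, and let $u_{j,0}$ be minus their sum. A cell is a pair $y=(i,j)$ of a row $i\le n-r$ and a block $j$, with label $J_{ij}\in\{0,\dots,k\}$. Define the rows $a_i$ of $A$ to vanish outside the blocks and to satisfy
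\[
a_i\cdot u_{j,J}=2\cdot\mathbf 1[J=J_{ij}]-\tfrac2{k+1}.
\]
This is possible because the right-hand sides sum to zero over $J$. Put
\[
c^{y,J}=u_{j,J},\qquad z^{y,J}=\big(1-\tfrac2{k+1}\big)\mathbf 1+2\ee_i .
\]
For the true label, every residual is $\pm1$, which gives (a). For any $\hat A$, some $J$ has $\hat a_i\cdot u_{j,J}\le0$, which gives (b) with $K'=K_k$. Since $Y\ge nr/(4k)$ and $q=k+1\le4/(3-K)$, Lemma~\ref{lem:cells} yields (i).

For (iii), let $Y=\min\{n-r,\lfloor e^{r/(16K^2)}\rfloor\}$. By Hoeffding's inequality for random sign vectors, there are Euclidean unit vectors $u_1,\dots,u_Y\in\R^r$ with $|u_i\cdot u_j|\le1/(2K)$ for $i\ne j$. Give cell $i$ a label $J_i=\pm1$. Put $a_i=2KJ_iu_i$, with all further rows zero, and $c^{i,J}=u_i$, $z^{i,J}=2KJ\ee_i$. Then (a) holds, and (b) holds with $K'=2K$. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Steps 1 and 2 give the upper bounds. For the lower bound, Step 3 encodes linear programs as days, Step 4 shows that the learner's subspace has to evaluate them correctly, Step 5 constructs two families of programs, and Steps 6 and 7 count the days needed.

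For the upper bounds, fix $S$ and restrict all vectors to $S$. A consistent fit stays consistent. It is enough to bound by $\epsilon/3$ the expected rejection probability on $S$ of any consistent fit. Averaging over $S$ and Markov's inequality then finish the proof.

\medskip\noindent\emph{Step 1. The upper bound for $K=1$.}
Let $V\subseteq\R^s$ have dimension $k\le r$, with a basis given by the rows of $R$. If $x$ is rejected, take a minimal set of sensors on which it is rejected. By Helly's theorem, and since independent linear forms take arbitrary values, the size of this set exceeds the rank of its columns by exactly one. Extend it to a set $J$ of size $k+1$ and rank $k$. On $J$, the subspace is a hyperplane that misses the cube $x_J+[-1,1]^J$. Thus $x$ is rejected if and only if, for some $J$ of size $k+1$, the determinants
\[
\det\begin{pmatrix}R_J\\ x_J+\sigma\end{pmatrix},\qquad\sigma\in\{\pm1\}^J,
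\]
are all positive or all negative.

Over all $k\le r$, these are $\Lambda=\sum_{k\le r}2^{k+1}\binom s{k+1}$ polynomials of degree at most $r$ in $sr$ variables. Warren's bound \cite{Warren,GJ} states that $N\ge\nu$ polynomials of degree at most $D$ in $\nu$ variables have at most $(8eDN/\nu)^\nu$ sign patterns. So $m$ days have at most $\Pi(m)=(8em\Lambda)^{sr}$ acceptance patterns. By \cite{BEHW}, for $m\ge8/u$, the probability that some consistent fit rejects mass greater than $u$ is at most $2\Pi(2m)2^{-um/2}$. Take $u=\epsilon/6$. Since $\log(sr\Lambda)=O(r\log(s/r))$, this probability is at most $\epsilon/6$ for some $m=O(\frac{sr}\epsilon(r\log\frac sr+\log\frac1\epsilon))$. The bound also applies to every $K\ge1$.

\medskip\noindent\emph{Step 2. The upper bound for $K=1+\gamma$.}
Take $2m$ days, and fix a measurable choice of $v^*(x)\in V^*$ within $1$ of $x$. Among the first $m$ days, select $x_1,\dots,x_k$ whose approximants form a maximal-volume basis of the span of all $m$ approximants. Break ties by a uniformly random order of the days. Let $T$ be the set of points within $r+1$ of $\{\sum_jc_jx_j:|c_j|\le1\}$.

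Apply the same selection to these $m$ days and a fresh one. The fresh day is selected with probability at most $r/(m+1)$. If it is not, the selection is unchanged, and the fresh day lies in $T$ by Cramer's rule. Hence $\mathbb E\,\cD(T^c)\le r/(m+1)$.

Let $V$ be a consistent fit, with $v_j\in V$ within $1$ of $x_j$. A minor of maximal absolute value gives a basis $(y_j)$ of $V$ with entries in $[-1,1]$ that forms an identity matrix on some set of sensors. If $x\in T$ is within $1$ of $v\in V$, then $\|v-\sum c_jv_j\|_\infty\le2r+2$ for some $|c_j|\le1$. So $v$ lies in
\[
\Big\{\sum c_jv_j+\sum c'_jy_j:\ |c_j|\le1,\ |c'_j|\le2r+2\Big\}.
\]
Round the entries of $v_j-x_j$ and $y_j$ to multiples of $\gamma/(10r^2)$. This moves each point of the set by at most $\gamma/2$. Let $U$ be the $(1+\gamma/2)$-neighbourhood of the rounded set. Then $V$ accepts all of $U$, and no training day lies in $T\setminus U$. Given the first $m$ days and the selection, there are $M_1=\exp(O(sr\log(2r/\gamma)))$ possible sets $U$. The last $m$ days give $\Pr[\cD(T\setminus U)>u]\le M_1e^{-mu}$. The expected rejection probability is therefore at most $(r+1+\ln M_1)/m$, as required.

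\medskip\noindent\emph{Step 3. Days as linear programs.}
Let $p=\lfloor(r-2)/4\rfloor$. Take integers $1\le d\le p$ and $g,h\ge1$, and a precision $0<\tau\le1$. Put
\[
B=2^{h+2},\qquad H=rB^2,\qquad\lambda=\frac1{2H},\qquad\eta=\frac{\tau}{900H^5},
\]
and assume $\gamma\le\eta^2$. Name $2p+2d+2$ of the coordinates of $c\in\R^r$ as $\alpha_1,\dots,\alpha_p$, $\beta_1,\dots,\beta_p$, $t_0,\dots,t_d$, and $q_0,\dots,q_d$.

The \emph{control matrix} $G$ has as rows the linear forms $\pm c_k$ for $k\le r$, $\pm(\sum_j\beta_j-t_0)$, $\pm(q_0-t_0)$, and the left-hand sides of the \emph{decoder constraints}
\begin{equation}\label{eq:dec}
q_{\ell+1}-2\bar k\,t_{\ell+1}-B^2q_\ell+2Bk\,t_\ell\le k^2-\bar k-f_{\ell k},\qquad0\le\ell<d,\quad0\le k\le B.
\end{equation}
Here $\bar k=k\bmod2$, and $f_{\ell k}\in\{0,1\}$ will be chosen later. There are $N=2r+4+d(B+1)$ rows, each of $\ell_1$ norm at most $H$.

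A \emph{cell} is a pair $(i,j)$ with $i\le g$ and $j\le p$. It holds a number $\theta_{ij}\in[0,1]$. \emph{Group} $i$ consists of four linear forms,
\[
\mu_{i1}=\mu_{i2}=\sum_j\theta_{ij}\alpha_j-t_0,\qquad\mu_{i3}=\mu_{i4}=\sum_j\theta_{ij}\beta_j-q_0 .
\]
Let $A_\theta c=(\lambda Gc,\eta\mu(c))\in\R^{N+4g}$, and let $V_\theta$ be the range of $A_\theta$.

A \emph{program} at cell $(i,j)$ is a system $Gc\le b$ with $\|b\|_\infty\le2H$. Its bounds on single variables define a non-empty box, on which $|c_k|\le2$, $0\le t_\ell\le1$, and $\alpha_{j'}=\beta_{j'}=0$ for $j'\ne j$. We specify a program by its further constraints. Unused rows get the redundant right-hand side $2H$. A program is \emph{true} if it has a solution with $t_0=\theta_{ij}\alpha_j$ and $q_0=\theta_{ij}\beta_j$.

Each program has sixteen days, one for each $\sigma\in\{\pm1\}^4$. The day reads $\lambda b-\mathbf 1$ on the control sensors, $-\sigma$ on group $i$, and $0$ on the other groups. The days of a true program lie within $1$ of $V_\theta$. Indeed, its solution has $0\le\lambda(b-Gc)\le2$, the forms of group $i$ vanish, and $|\eta\mu(c)|\le1$ on the other groups.

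We use the anchors of $w_k=\omega_kA_0\ee_k$, where $A_0$ is the matrix for $\theta=0$. Here $\omega_k=1/(r\eta)$ for the variables $\alpha_j,\beta_j$, and $\omega_k=\eta^{-2}$ for the others. The matrix $A_\theta-A_0$ has entries in $[0,\eta]$, supported on the columns of $\alpha$ and $\beta$. So the anchors lie within $1$ of every $V_\theta$.

Finally, each cell has three \emph{calibration programs}, which are always true:
\[
(\alpha_j=1,\ \beta_j=q_0=0),\qquad(\beta_j=1,\ \alpha_j=t_0=0),\qquad(\alpha_j=\beta_j=1,\ q_0=t_0).
\]

\medskip\noindent\emph{Step 4. The learner cannot relax the programs.}
A subspace \emph{passes} a program if it accepts all sixteen days at tolerance $1+\gamma$. The next lemma and its proof are unaffected if groups other than $i$ are deleted.

\begin{lem}\label{lem:sound}
Let $\dim\hat V\le r$. Suppose that $\hat V$ accepts more than half of the anchors and passes the calibration programs of cell $(i,j)$. Then there is $\hat\theta\in[0,1]$ with the following property. If $\hat V$ passes a program at this cell that requires $\alpha_j=1$ and $\beta_j=t_0-2\kappa$, then some $c$ in the box of the program satisfies
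\[
Gc\le b+\tau\mathbf 1,\qquad|t_0-\hat\theta|\le\tau,\qquad|q_0-t_0(t_0-2\kappa)|\le\tau .
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:anchor}, $\hat V$ contains a vector within $2/\omega_k$ of column $k$ of $A_0$. Write the matrix of these vectors as $(\lambda\hat G,\eta\hat\mu)$. Each row of $\hat G-G$ has $\ell_1$ norm at most $4H^3\eta<1/100$. Since $G$ contains an identity matrix, $\hat G$ has rank $r$, and the vectors span $\hat V$. The coefficients of $\alpha$ and $\beta$ in $\hat\mu$ are at most $2r$ in absolute value, and the other coefficients are within $2\eta$ of those in $\mu$. So each row of $\hat\mu$ has $\ell_1$ norm at most $H^2$.

Suppose that the day $(b,\sigma)$ is accepted with coefficients $c$. Then $\hat Gc\le b+2H\gamma\mathbf 1$ and $\sigma_u\hat\mu_{iu}(c)\le\gamma/\eta\le\eta$. The rows $\pm c_k$ give $\|c\|_\infty\le3$, whence $Gc\le b+13H^3\eta\mathbf 1$. Move $c$ to the nearest point of the box, which changes each coordinate by at most $13H^3\eta$. With $\tau_0=30H^5\eta=\tau/30$, we now have
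\begin{equation}\label{eq:approx}
Gc\le b+\tau_0\mathbf 1,\qquad\sigma_u(a_u\alpha_j+a'_u\beta_j-y_u)\le\tau_0\quad(u=1,\dots,4).
\end{equation}
Here $y=(t_0,t_0,q_0,q_0)$, and $a_u,a'_u$ are the coefficients of $\alpha_j,\beta_j$ in $\hat\mu_{iu}$, which do not depend on the day.

Apply \eqref{eq:approx} to the calibration programs, with all choices of $\sigma$. The first two give $|a_3|,|a_4|,|a'_1|,|a'_2|\le\tau_0$. The third shows that the four sums $a_u+a'_u$ differ by at most $3\tau_0$, and that $a_1+a'_1\in[-\tau_0,1+\tau_0]$. Let $\hat\theta$ be the point of $[0,1]$ nearest to $a_1+a'_1$. Then $a_1,a_2,a'_3,a'_4$ are within $5\tau_0$ of $\hat\theta$.

For the program in the statement, take $\sigma=(1,-1,1,-1)$. Then \eqref{eq:approx} gives $|t_0-\hat\theta|\le8\tau_0$, $|q_0-\hat\theta\beta_j|\le12\tau_0$, and $|\beta_j-(t_0-2\kappa)|\le\tau_0$. Hence $|q_0-t_0(t_0-2\kappa)|\le29\tau_0$.
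\end{proof}

\medskip\noindent\emph{Step 5. Two families of programs.}

\emph{Bit programs.} Let $\tau=B^{-4d}/512$ and $L=dh$. The map $Z(t)=\mathrm{dist}(Bt,2\mathbb Z)$ sends $[0,1]$ to itself and is $B$-Lipschitz. For $\theta\in[0,1]$, let $k_\ell(\theta)$ be the even integer nearest to $BZ^\ell(\theta)$, the smaller one in a tie. The \emph{bits} of $\theta$ are the lowest $h$ binary digits of $k_\ell(\theta)/2$, for $0\le\ell<d$.

Given $u_0,\dots,u_{d-1}\in\{0,\dots,2^h-1\}$, put $t_d=0$ and $t_\ell=(2u_\ell+t_{\ell+1})/B<1/2$. We call $\theta=t_0$ a \emph{codeword}. It has $Z^\ell(\theta)=t_\ell$ and $k_\ell(\theta)=2u_\ell$, so the codewords realise all $2^L$ strings of bits.

For a bit belonging to stage $\ell_0$ and a proposed value, the \emph{bit program} requires $\alpha_j=1$, $\beta_j=t_0$, $t_d=q_d=0$, and \eqref{eq:dec}. We set $f_{\ell k}=1$ exactly when $\ell=\ell_0$, $k$ is even, and the relevant digit of $k/2$ differs from the proposed value.

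\begin{lem}\label{lem:bits}
If $\theta_{ij}$ is a codeword with the proposed value of the bit, the program is true. If $\hat V$ as in Lemma~\ref{lem:sound} passes the program, then $\hat\theta$ has the proposed value of the bit.
\end{lem}
\begin{proof}
With $E_\ell=q_\ell-t_\ell^2$, constraint \eqref{eq:dec} reads
\begin{equation}\label{eq:dec2}
(t_{\ell+1}-\bar k)^2+E_{\ell+1}+f_{\ell k}\le(Bt_\ell-k)^2+B^2E_\ell .
\end{equation}
For a codeword, use its sequence $t_\ell$ and $q_\ell=t_\ell^2$. Equality holds for $k=2u_\ell$. Odd $k$ have $|Bt_\ell-k|\ge1-t_{\ell+1}$. The other even $k$ have $(Bt_\ell-k)^2-t_{\ell+1}^2\ge2$. This proves the first claim.

For the second, take $c$ from Lemma~\ref{lem:sound}, so that \eqref{eq:dec2} holds up to $\tau$. The number $Bt_\ell$ lies between an even integer at distance $\zeta=Z(t_\ell)$ and an odd integer at distance $1-\zeta$, both in $[0,B]$. Add their constraints with weights $1-\zeta$ and $\zeta$. Since $(1-\zeta)t^2+\zeta(t-1)^2=(t-\zeta)^2+\zeta(1-\zeta)$, the numbers $D_\ell=E_\ell+\tau$ satisfy
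\[
D_{\ell+1}+(t_{\ell+1}-Z(t_\ell))^2\le B^2E_\ell+2\tau\le B^2D_\ell .
\]
We have $D_d=\tau$, so all $D_\ell\ge0$. We also have $D_0\le2\tau$, so $B^2D_\ell\le\nu^2$ for $\ell<d$, where $\nu=B^{-d}/16$. Thus $|t_{\ell+1}-Z(t_\ell)|\le\nu$, and induction gives
\[
|t_\ell-Z^\ell(\hat\theta)|\le\nu(1+B+\dots+B^\ell)\le2B^\ell\nu .
\]
For $k=k_\ell(\hat\theta)$, it follows that $|Bt_\ell-k|\le Z^{\ell+1}(\hat\theta)+\frac18\le t_{\ell+1}+\frac14$. The corresponding constraint gives $f_{\ell k}\le\frac9{16}+\nu^2+2\tau<1$. Hence $f_{\ell k}=0$, which for $\ell=\ell_0$ is the claim.
\end{proof}

\emph{Exclusion programs.} Let $d=h=1$, $\tau=1/(8M^2)$ for an integer $M$, and $\Gamma=\{0,1/M,\dots,1\}$. For $\kappa\in\Gamma$, the \emph{exclusion program} requires
\[
\alpha_j=1,\qquad\beta_j=t_0-2\kappa,\qquad q_0\ge M^{-2}-\kappa^2 .
\]
It is true if $\theta_{ij}\in\Gamma\setminus\{\kappa\}$. If $\hat V$ as in Lemma~\ref{lem:sound} passes it, then $(t_0-\kappa)^2\ge7/(8M^2)$, and so $|\hat\theta-\kappa|>1/(2M)$. Thus $\hat V$ fails the program of the grid point nearest to $\hat\theta$.

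\medskip\noindent\emph{Step 6. The hard distributions.}
In the \emph{bit scheme}, the $\theta_{ij}$ are independent uniform codewords, and $\rho=6000\epsilon$. In the \emph{exclusion scheme}, they are independent and uniform on $\Gamma$, and $\rho=1500M\epsilon$. Assume that $\rho\le1/2$ and that $L$ and $M$ exceed a large absolute constant.

With probability $1-\rho$, a day is a uniform anchor. Otherwise, choose a uniform cell. With equal probabilities, choose a uniform calibration program, or a uniform one of the cell's $L$ correct bit programs (respectively, its $M$ exclusion programs with $\kappa\ne\theta_{ij}$). Then choose one of the program's sixteen days uniformly. This distribution is admissible. We tell the learner which program produced each day. We also allow it to delete up to half of the groups before its subspace is tested on all remaining sensors.

Define $\hat\theta_{ij}$ by Lemma~\ref{lem:sound} when the group is retained and the lemma applies, and as $0$ otherwise. In the bit scheme, a cell is \emph{misread} if at least $L/4$ bits of $\hat\theta_{ij}$ are wrong. In the exclusion scheme, it is misread if the grid point nearest to $\hat\theta_{ij}$, with ties broken downwards, is not $\theta_{ij}$. Suppose that
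\begin{equation}\label{eq:few}
m\le\frac{gp}{\rho}\cdot\frac L{1000},\qquad\text{respectively}\qquad m\le\frac{gp}{\rho}\cdot\frac{M\ln M}{200}.
\end{equation}
Then each cell is misread with probability at least $0.97$:
\begin{itemize}
\item In the bit scheme, at most $L/10$ of its bits are seen, with probability at least $0.99$. Given the history, the other bits are independent and uniform, so Hoeffding's inequality applies.
\item In the exclusion scheme, the cell occurs at most $\frac12M\ln M$ times, with probability at least $0.99$. Given such a count, the number of its $M$ exclusion programs that are unseen has mean at least $\sqrt M/2$ and variance at most its mean. So it exceeds $100$ with probability at least $0.99$. Given the history, $\theta_{ij}$ is uniform on the grid points whose programs are unseen.
\end{itemize}
By Markov's inequality, with probability at least $0.88$, three quarters of the cells are misread. At least a quarter are then both misread and retained.

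If at most half of the anchors are accepted, the false-alarm rate is at least $1/4$. Otherwise, consider a misread, retained cell. Either it fails a calibration program and loses at least $1/96$ of its mass, or Step 5 applies and it loses at least $1/128$ (respectively, $1/(32M)$) of its mass. The false-alarm rate is then at least $\rho/512$ (respectively, $\rho/(128M)$). So, under \eqref{eq:few}, every learner has false-alarm rate above $10\epsilon$ with probability at least $0.88$.

\medskip\noindent\emph{Step 7. Parameters and subsampling.}
Let $g=\lfloor s/160\rfloor$. In the bit scheme, put
\[
L^*=\Big\lfloor\frac{\log_2(1/\gamma)}{244}\Big\rfloor,\qquad h=\min\Big\{\Big\lfloor\frac14\log_2\frac sr\Big\rfloor,L^*\Big\},\qquad d=\min\{p,\lfloor L^*/h\rfloor\}.
\]
Then $L\le L^*$ and $L=\Theta(\min\{\log\frac1\gamma,r\log\frac sr\})$. Also, $\eta^2\ge2^{-38}r^{-10}B^{-20-8d}\ge r^{-10}2^{-122L}\ge\gamma$. In the exclusion scheme, put $M=\lfloor\min\{1/(3000\epsilon),\gamma^{-1/10}\}\rfloor$. Here $\eta^2$ is a constant multiple of $r^{-10}M^{-4}$, which is again at least $\gamma$. For large $C$, all assumptions of Steps 3--6 hold. In both schemes, $N\le4r(s/r)^{1/4}\le n/2$.

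Embed the construction in $\R^n$ by repeating each control sensor $\lfloor n/(2N)\rfloor$ times and each group sensor $\lfloor n/(8g)\rfloor$ times, and padding with zeros. Call $S$ \emph{good} if it contains a copy of every control sensor, and of all four sensors in at least half of the groups. For $s=n$, this is certain. For $s\ge Cr\log^2r$, some control sensor is missed with probability at most $Ne^{-s/(4N)}\le0.01$, and a given group is incomplete with probability at most $4e^{-10}$. So $S$ is good with probability at least $0.98$.

Suppose that a learner achieves $\FA_s\le\epsilon$ with probability $2/3$. Run it on the embedded days and draw $S$. With probability at least $\frac23\cdot0.9-0.02>0.12$, the set $S$ is good and the rejection probability on $S$ is at most $10\epsilon$. Restrict the output to one sampled copy of each control sensor and of each sensor in a complete group. This gives a learner as in Step 6, so \eqref{eq:few} fails in both schemes. Since $gp=\Theta(sr)$,
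\[
m^*=\Omega\Big(\frac{sr}\epsilon\max\{L,\log M\}\Big)=\Omega\Big(\frac{sr}{\epsilon}\min\Big\{\log\frac1\gamma,\ r\log\frac sr+\log\frac1\epsilon\Big\}\Big).
\]
This matches the bounds of Steps 1 and 2. \qed

\end{document}
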